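\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ME}{\mathrm{ME}}
\newcommand{\EM}{\mathrm{EM}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{Stochastic Non-preemptive Co-flow Scheduling with Idle Clocks: Improved Guarantees and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A co-flow is a group of data transfers that is complete when its last transfer ends. This paper considers non-preemptive scheduling of co-flows on $m$ servers, with independent random flow sizes and general release times. Mao, Aggarwal and Chiang gave a ratio of order $(1+\log m)(1+\sqrt m\Delta)(1+m\Delta)(1+\Delta)$ for the weighted completion time, where $\Delta$ bounds the squared coefficients of variation. For the objective they define, which charges a co-flow the largest expected completion time of its flows, we give a randomized $7.16$-approximation. It holds for all $m$ and all distributions with finite means. When a co-flow is charged the expected completion time of its last flow instead, we obtain the ratio $O(\min\{m,1+\sqrt{m\Delta}\})$, which is tight relative to our linear relaxation. We also show that this second objective is NP-hard to approximate within $2^{(\log m)^{1-\epsilon}}$ for every fixed $\epsilon\in(0,1)$, even if $\Delta\le 1$.
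\end{abstract}

\section{Introduction}
\label{sec:intro}

Data-parallel systems such as MapReduce and Spark alternate between computation and communication. A stage of computation often cannot begin until a whole group of transfers has arrived. The co-flow abstraction \cite{coflow} makes this group the unit of scheduling. Each flow needs a source port and a sink port at the same time, and the aim is to minimize the weighted completion time of the co-flows.

Mao, Aggarwal and Chiang \cite{mao} introduced the version in which sizes are random and a transfer cannot be interrupted. Let $m$ be the number of servers and let $\Delta$ bound the squared coefficients of variation of the sizes. Their main theorem states the ratio
\begin{equation}\label{eq:old}
(2\log m+1)(1+\sqrt m\Delta)(1+m\Delta)(3+\Delta)/2
\end{equation}
for zero release times. With general release times, $(3+\Delta)/2$ becomes $2+\Delta$. For fixed $\Delta>0$ the ratio grows as $m^{3/2}\log m$, and for fixed $m$ it grows as $\Delta^3$. We know of no later improvement for general distributions.

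Two objectives appear in \cite{mao}. The problem formulation charges a co-flow the \emph{maximum of the expected} completion times of its flows. The last step of the analysis concerns the \emph{expected maximum} of these times. This paper improves the dependence on $m$ and $\Delta$ for both objectives, and shows that they differ sharply in approximability.

Our algorithm solves a linear program (LP) that involves only the mean sizes, and turns the solution into a threshold for each flow. A flow starts once its two ports have been simultaneously idle for that long. Such waiting rules are known from deterministic scheduling \cite{hks,kim,gandhi08}. The difficulty with random sizes is that delays feed on each other. While one port of a flow is blocked, the other admits further flows, which may also turn out to be long. We bound the whole cascade by the least fixed point of a random monotone map, and estimate its expectation from first moments alone.

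The contributions are as follows. All ratios are relative to the optimal adaptive policy, and they hold for independent sizes with finite means and general release times.
\begin{enumerate}
\item For the maximum of expectations, we give a randomized policy with ratio $7.16$ and a deterministic policy with ratio $35/3$ (Theorem~\ref{thm:me}). Neither ratio depends on $m$ or $\Delta$.
\item For the expected maximum, we give a deterministic policy with ratio $\frac{35}{3}\min\{d,1+\sqrt{d\Delta}\}$, where $d\le 2m$ is the largest number of ports used by one co-flow (Theorem~\ref{thm:em}). Up to a constant factor, no better bound holds relative to the LP (Proposition~\ref{prop:gap}). For deterministic sizes, the ratio can be lowered to $9$ (Proposition~\ref{prop:det}).
\item The expected maximum is NP-hard to approximate within $2^{(\log m)^{1-\epsilon}}$ for every fixed $\epsilon\in(0,1)$, even with two-point sizes and $\Delta\le m^{-1/10}$ (Theorem~\ref{thm:hard}). Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time policy for this objective has a ratio polylogarithmic in $m$, even for bounded $\Delta$.
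\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} defines the problem. The algorithm is described in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:guar}. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:con} concludes.

\section{Related Work}
\label{sec:related}

Three lines of work are relevant: co-flow scheduling, non-preemptive scheduling with conflicts, and stochastic machine scheduling.

\subsection{Co-flow Scheduling}
Most guarantees assume known sizes and allow preemption. Qiu, Stein and Zhong \cite{qiu} gave a constant ratio in that setting. The ratios $4$ without release times and $5$ with release times \cite{shafiee} were lowered to $3.415$ and $4.36$ by Rohwedder and Schnaars \cite{rs}; see \cite{chern} for further progress. Lindermayr, Liu and Megow \cite{llm} handle unknown sizes with a ratio logarithmic in the number of flows per co-flow, but their algorithm preempts.

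\subsection{Non-preemptive scheduling with conflicts}
With known sizes and one flow per co-flow, our problem is a case of non-preemptive sum multicoloring of line graphs. Gandhi, Halld\'orsson, Kortsarz and Shachnai \cite{gandhi08} gave a $7.682$-approximation for it. For groups of edges, and hence for deterministic non-preemptive co-flows, \cite{llm} gives the ratio $10.874$.

The idea of delaying a job deliberately, so that it does not block more urgent neighbors, goes back to Halld\'orsson, Kortsarz and Shachnai \cite{hks}. Kim \cite{kim} used LP-based waiting times in a $9$-approximation for data migration, and they were refined in \cite{gandhi08,gandhi06}. Our dispatching rule comes from these works. Our contribution is its analysis under random sizes and the choice of thresholds.

\subsection{Stochastic machine scheduling}
M\"ohring, Schulz and Uetz \cite{msu} extended the load inequalities of deterministic scheduling \cite{queyranne} to adaptive policies. Lemmas~\ref{lem:lp} and~\ref{lem:load} are the single-machine case of their argument, applied at each port. Skutella, Sviridenko and Uetz \cite{ssu} draw independent tentative start times from a time-indexed LP, and \cite{mao} builds on that method. Our independent random thresholds are in the same spirit. The parallel-machine ratios in \cite{msu,ssu} grow with $\Delta$.

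\section{Problem Formulation}
\label{sec:model}

Each of $m$ servers has one source port and one sink port. A finite set $\F$ of flows is partitioned into co-flows $\T_1,\dots,\T_N$ with weights $w_k>0$. Each flow uses one source port and one sink port, and $\F_u$ denotes the set of flows that use port $u$. Flow $f$ has a known release time $r_f\ge0$ and a random size $X_f\ge0$ with mean $\mu_f\in(0,\infty)$. The sizes are independent. We write $\mu(A)=\sum_{f\in A}\mu_f$. The parameter $\Delta\in[0,\infty]$ is an upper bound on all $\Var(X_f)/\mu_f^2$, and $d\le2m$ is the largest number of ports used by one co-flow.

Flow $f$ may start at a time $S_f\ge r_f$ at which both of its ports are free. It then holds them until $C_f=S_f+X_f$. Flows are started one after another, possibly at the same instant, and $g\prec f$ means that $g$ is started before $f$.

A \emph{policy} decides when to start flows. It may use the instance, its own random bits, and everything observed so far, but it learns about a size only by running the flow. We use this in the following form.
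\begin{quote}
(NA) The execution up to and including the decision to start $g$ is a function of the random bits and of the sizes other than $X_g$.
\end{quote}

\begin{definition}
The two objectives are
\[
J_{\ME}=\sum_{k=1}^N w_k\max_{f\in\T_k}\E[C_f]
\qquad\text{and}\qquad
J_{\EM}=\sum_{k=1}^N w_k\,\E\Big[\max_{f\in\T_k}C_f\Big],
\]
where expectations are over the sizes and the random bits. Their infima over all policies are $\OPT_{\ME}$ and $\OPT_{\EM}$.
\end{definition}

The objective defined in \cite[Section III]{mao} is $J_{\ME}$. Clearly $J_{\ME}\le J_{\EM}$. We work in continuous time, and Remark~\ref{rem:slots} covers the slotted model of \cite{mao}.

\section{Proposed Algorithm}
\label{sec:alg}

We begin with the relaxation. The variable $s_f$ stands for $\E[S_f]$, and $\delta_{gf}$ stands for $\Pr(g\prec f)$.
\begin{align}
\min\quad&\sum_{k=1}^N w_kc_k\label{lp:obj}\\
\text{s.t.}\quad&\delta_{gf}+\delta_{fg}=1,\quad\delta_{gf}\ge0&&\text{for all $f\ne g$ that share a port},\label{lp:order}\\
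&s_f\ge\sum_{g\in\F_u\setminus\{f\}}\mu_g\delta_{gf}&&\text{for all ports $u$ and $f\in\F_u$},\label{lp:load}\\
&s_f\ge r_f&&\text{for all $f\in\F$},\label{lp:rel}\\
&c_k\ge s_f+\mu_f&&\text{for all $k$ and $f\in\T_k$}.\label{lp:co}
\end{align}
This LP has polynomial size. Fix an optimal solution, write $C_k^{LP}$ for the value of $c_k$, and define the \emph{midpoint} of flow $f$ as
\[
M_f=s_f+\mu_f/2 .
\]

\begin{lemma}\label{lem:lp}
$\sum_kw_kC_k^{LP}\le\OPT_{\ME}\le\OPT_{\EM}$.
\end{lemma}
\begin{proof}
Take a policy with finite $J_{\ME}$. Set $s_f=\E[S_f]$, $\delta_{gf}=\Pr(g\prec f)$ and $c_k=\max_{f\in\T_k}\E[C_f]$. For $f\in\F_u$ we have $S_f\ge\sum_{g\in\F_u\setminus\{f\}}X_g\mathbf 1[g\prec f]$. By (NA), the event $g\prec f$ is independent of $X_g$, so taking expectations gives \eqref{lp:load}. The other constraints are immediate, and the objective value is $J_{\ME}$.
\end{proof}

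The policy, which we call Idle-Clock Scheduling (ICS), is given in Algorithm~\ref{alg:ics}. It uses one of two rules for the thresholds $W_f$.
\begin{itemize}
\item \emph{Random rule:} $W_f=1.7\,M_f/U_f$, where the $U_f$ are independent and uniform on $[2/7,1]$.
\item \emph{Fixed rule with parameter $\gamma\ge1$:} $W_f=\gamma M_f$.
\end{itemize}

\begin{algorithm}[htbp]
\caption{Idle-Clock Scheduling (ICS)}\label{alg:ics}
\begin{algorithmic}[1]
\STATE {\bf Input:} the co-flows, weights, release times and mean sizes, and a threshold rule.
\STATE Solve \eqref{lp:obj}--\eqref{lp:co} and compute the midpoints $M_f$.
\STATE Choose the thresholds $W_f$, and give each flow a clock with value $0$ at time $0$.
\WHILE{some flow has not been started}
\IF{an unstarted flow $f$ has both ports free and its clock equals $W_f$}
\STATE Start one such flow, breaking ties by a fixed order.
\ELSE
\STATE Wait until a flow completes or a clock reaches its threshold. Meanwhile, the clock of an unstarted flow runs at unit rate if both of its ports are idle, and is stopped otherwise.
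\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

A clock never exceeds its threshold or the current time. Hence $S_f\ge W_f\ge M_f\ge r_f$, and release times are respected. Every flow is eventually started, because its ports are busy for a finite total time. There are $O(|\F|)$ iterations.

As an example, let flows $f,g,h$ have source--sink pairs $(1,1),(2,1),(2,2)$ and thresholds $1,2,3$. Flow $f$ starts at time $1$ and stops the clock of $g$. If $X_f=1/2$, then $g$ starts at time $5/2$, ahead of $h$. If $X_f=10$, then $h$ overtakes $g$ at time $3$. The long delay is therefore not passed on to $h$.

\begin{rem}\label{rem:slots}
If sizes and release times are integers, each flow can be started at $\lfloor S_f\rfloor$ instead. This is feasible, since $S_g+X_g\le S_f$ implies $\lfloor S_g\rfloor+X_g\le\lfloor S_f\rfloor$, and it delays no flow. It is also a policy. A flow completes in $[t,t+1)$ under ICS exactly when it completes at the integer time $t$ in the rounded schedule, so this interval of ICS can be simulated at time $t$.
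\end{rem}

\section{Approximation Guarantees for ICS}
\label{sec:guar}

We first treat $J_{\ME}$. The same bound on individual executions is then combined with a martingale estimate to treat $J_{\EM}$.

\subsection{Result for the maximum of expectations}

\begin{theorem}\label{thm:me}
Let the sizes be independent with finite means, and let the release times be arbitrary. ICS with the random rule satisfies
\[
\max_{f\in\T_k}\E[C_f]\le7.16\,C_k^{LP}\qquad\text{for every }k.
\]
In particular, $J_{\ME}\le7.16\,\OPT_{\ME}$. With the fixed rule and $\gamma=5$, the same holds with $35/3$ in place of $7.16$.
\end{theorem}

The proof uses four lemmas. The first limits the expected work with small midpoints at a port.

\begin{lemma}\label{lem:load}
For every port $u$, every $A\subseteq\F_u$ and every $t\ge0$,
\begin{align}
\sum_{g\in A}\mu_gM_g&\ge\mu(A)^2/2,\label{eq:quad}\\
\sum_{g\in\F_u:\,M_g\le t}\mu_g&\le2t,\label{eq:two}\\
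\sum_{g\in\F_u}\mu_g(t-M_g)^+&\le t^2/2.\label{eq:hinge}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{lp:order} and \eqref{lp:load}, $\sum_{g\in A}\mu_gs_g$ is at least the sum of $\mu_g\mu_h$ over unordered pairs of distinct $g,h\in A$. Adding $\sum_{g\in A}\mu_g^2/2$ gives \eqref{eq:quad}. Now take $A=\{g\in\F_u:M_g\le t\}$. Then $t\mu(A)\ge\mu(A)^2/2$, which gives \eqref{eq:two}. The left side of \eqref{eq:hinge} is at most $t\mu(A)-\mu(A)^2/2\le t^2/2$.
\end{proof}

The next two lemmas hold for every realization of sizes and thresholds. Fix a flow $f$ with ports $u$ and $v$.

\begin{lemma}\label{lem:clock}
Under ICS,
\begin{equation}\label{eq:start}
S_f\le W_f+\sum_{g\in\F_u\cup\F_v:\ g\prec f}X_g .
\end{equation}
If $g\in\F_u$ and either $g\prec f$ or $g=f$, then
\begin{equation}\label{eq:overtake}
W_g\le W_f+\sum_{h\in\F_v\setminus\F_u:\ h\prec g}X_h .
\end{equation}
The same holds with $u$ and $v$ exchanged.
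\end{lemma}
\begin{proof}
Before $S_f$, ports $u$ and $v$ are simultaneously idle for total time $W_f$. At all other times before $S_f$, one of them carries a flow started before $f$. This proves \eqref{eq:start}.

Before $S_g$, port $u$ is idle for total time at least $W_g$. Since $S_g\le S_f$, port $v$ is also idle for at most $W_f$ of this time. For the rest of it, $v$ carries a flow $h\prec g$ that does not use $u$. This proves \eqref{eq:overtake}.
\end{proof}

Let $L_u(t)$, $L_v(t)$ and $L_0(t)$ be the sums of $X_g\mathbf 1[W_g\le t]$ over $g$ in $\F_u\setminus\F_v$, in $\F_v\setminus\F_u$, and in $(\F_u\cap\F_v)\setminus\{f\}$, respectively. These functions depend only on the sizes and thresholds, and not on the execution.

\begin{lemma}\label{lem:barrier}
If $x\ge W_f+L_v(y)$ and $y\ge W_f+L_u(x)$, then
\[
S_f\le W_f+L_0(x)+L_u(x)+L_v(y).
\]
\end{lemma}
\begin{proof}
We show by induction along $\prec$ that every $g\prec f$ has $W_g\le x$ if $g\in\F_u$, and $W_g\le y$ if $g\in\F_v$. Let $g\in\F_u$. By the induction hypothesis, every $h$ in the sum in \eqref{eq:overtake} has $W_h\le y$. Hence $W_g\le W_f+L_v(y)\le x$. The case $g\in\F_v$ is symmetric. The lemma now follows from \eqref{eq:start}.
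\end{proof}

The smallest admissible $x$ and $y$ are correlated with the sizes and thresholds. The next lemma deals with this by deleting one flow at a time. What remains is the usual calculation of the mean busy period of a queue with load $\rho$.

\begin{lemma}\label{lem:busy}
Suppose that the thresholds have finite means and are independent of each other and of the sizes. Suppose also that, for some $\rho<1$,
\begin{equation}\label{eq:rho}
\sum_{g\in\F_z}\mu_g\Pr(W_g\le t)\le\rho t\qquad\text{for all ports $z$ and all }t>0.
\end{equation}
Then $\E[S_f]\le\frac{1+\rho}{1-\rho}\,\E[W_f]$ for every flow $f$.
\end{lemma}
\begin{proof}
The map $\Phi(x,y)=(W_f+L_v(y),\,W_f+L_u(x))$ on $[0,\infty)^2$ is monotone and takes finitely many values. Iterating it from $(0,0)$ therefore reaches a fixed point, which lies below every point $p$ with $\Phi(p)\le p$. From now on, $(x,y)$ denotes this least fixed point. Put
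\[
B=L_0(x)+L_u(x)+L_v(y).
\]
Then $\E[B]\le\mu(\F)<\infty$ and $x+y\le2W_f+B$. By Lemma~\ref{lem:barrier}, $S_f\le W_f+B$.

Fix $g\in\F_u\setminus\{f\}$, and let $(x^g,y^g)$ be the least fixed point when $g$ is omitted from all sums. It is independent of $(W_g,X_g)$, and $(x^g,y^g)\le(x,y)$. If $W_g>x^g$, then $(x^g,y^g)$ is also a fixed point of $\Phi$, so $x=x^g<W_g$. Thus $W_g\le x$ implies $W_g\le x^g$. Writing $G_g$ for the distribution function of $W_g$, we obtain
\[
\E\big[X_g\mathbf 1[W_g\le x]\big]
\le\E\big[X_g\mathbf 1[W_g\le x^g]\big]
=\mu_g\E[G_g(x^g)]\le\mu_g\E[G_g(x)].
\]
Summing over $g$ and applying \eqref{eq:rho} gives $\E[L_0(x)+L_u(x)]\le\rho\,\E[x]$. In the same way, $\E[L_v(y)]\le\rho\,\E[y]$. Therefore
\[
\E[B]\le\rho\,\E[x+y]\le\rho\,(2\E[W_f]+\E[B]).
\]
So $\E[B]\le\frac{2\rho}{1-\rho}\E[W_f]$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:me}]
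Consider the random rule. For $t>0$ and $t'=t/1.7$,
\[
\Pr(W_g\le t)=\Pr(U_g\ge M_g/t')\le\frac{7}{5t'}\,(t'-M_g)^+ .
\]
By \eqref{eq:hinge}, the left side of \eqref{eq:rho} is at most $7t'/10=7t/17$. Hence Lemma~\ref{lem:busy} applies with $\rho=7/17$, for which $\frac{1+\rho}{1-\rho}=2.4$. Since $\E[1/U_f]=1.4\ln3.5$,
\[
\E[S_f]\le2.4\cdot1.7\cdot1.4\cdot\ln(3.5)\,M_f\le7.156\,M_f .
\]
For $f\in\T_k$ this gives
\[
\E[C_f]\le7.16\,(s_f+\mu_f/2)+\mu_f\le7.16\,(s_f+\mu_f)\le7.16\,C_k^{LP}.
\]
For the fixed rule with $\gamma=5$, inequality \eqref{eq:two} gives \eqref{eq:rho} with $\rho=2/5$. Then $\E[S_f]\le\frac{35}{3}M_f$, and we conclude in the same way. The comparison with $\OPT_{\ME}$ follows from Lemma~\ref{lem:lp}.
\end{proof}

\begin{rem}
Finite precision is enough. Rounding each $U_f$ down to a multiple of $10^{-5}$ preserves \eqref{eq:rho}. It increases $W_f$ by a factor below $1.0001$, which the constant $7.16$ absorbs.
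\end{rem}

\subsection{Result for the expected maximum}

Define
\[
\Gamma=\min\{d,\ 1+\sqrt{d\Delta}\}.
\]
The following theorem and its proof remain valid if $\Gamma$ is replaced by any larger number, for instance a rational upper bound.

\begin{theorem}\label{thm:em}
Let the sizes be independent with finite means, and let the release times be arbitrary. ICS with the fixed rule and $\gamma=5\Gamma$ satisfies
\[
\E\Big[\max_{f\in\T_k}C_f\Big]\le\frac{35}{3}\,\Gamma\,C_k^{LP}\qquad\text{for every }k.
\]
In particular, $J_{\EM}\le\frac{35}{3}\Gamma\,\OPT_{\ME}\le\frac{35}{3}\Gamma\,\OPT_{\EM}$.
\end{theorem}

We use a single fixed point for the whole co-flow. Fix $k$, let $P$ be the set of ports used by $\T_k$, and put
\[
H(t)=\max_{u\in P}\sum_{g\in\F_u:\,M_g\le t}X_g .
\]
Let $\sigma$ be the least $t\ge0$ with $t=C_k^{LP}+H(t)/\gamma$. It exists by the iteration used in Lemma~\ref{lem:busy}. It is positive and has finite mean.

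\begin{lemma}\label{lem:mart}
$\E[H(\sigma)]\le2\Gamma\,\E[\sigma]$.
\end{lemma}
\begin{proof}
Number the flows $1,\dots,n$ so that $M_1\le\dots\le M_n$. Let $I_j=\mathbf 1[M_j\le\sigma]$ and $t_j=\min\{M_j,\sigma\}$. For $t<M_j$, the value $H(t)$ depends only on $X_1,\dots,X_{j-1}$. Hence $I_j$ and $t_j$ are functions of $X_1,\dots,X_{j-1}$.

Let $e_j\in\{0,1\}^P$ indicate which ports of $P$ flow $j$ uses, and let $\|\cdot\|$ be the Euclidean norm. Then $H(\sigma)$ is the largest coordinate of $\sum_jI_jX_je_j$. By \eqref{eq:two}, every coordinate of $\sum_jI_j\mu_je_j$ is at most $2\sigma$. Adding the coordinates gives
\begin{equation}\label{eq:total}
\sum_jI_j\mu_j\|e_j\|^2\le2d\sigma .
\end{equation}
Since $I_j$ is independent of $X_j$, we get $\E[H(\sigma)]\le\sum_j\E[I_j]\mu_j\|e_j\|^2\le2d\,\E[\sigma]$. This is the first of the two bounds in $\Gamma$.

For the second, assume $\Delta<\infty$, and let $Z_j=\sum_{i\le j}I_i(X_i-\mu_i)e_i$. Conditioning on $X_1,\dots,X_{j-1}$ removes the cross term in $\|Z_j\|^2/t_j$. Also $t_j=M_j$ whenever $I_j=1$. Thus
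\[
\E\bigg[\frac{\|Z_j\|^2}{t_j}\bigg]
=\E\bigg[\frac{\|Z_{j-1}\|^2}{t_j}\bigg]+\E[I_j]\,\|e_j\|^2\,\frac{\Var(X_j)}{M_j}.
\]
We have $Z_0=0$ and $0<t_1\le\dots\le t_n\le\sigma$. Moreover, $M_j\ge\mu_j/2$ implies $\Var(X_j)/M_j\le2\Delta\mu_j$. Summing over $j$ and using \eqref{eq:total},
\[
\E\big[\|Z_n\|^2/\sigma\big]\le4d\Delta\,\E[\sigma].
\]
By the Cauchy--Schwarz inequality,
\[
\E\|Z_n\|\le\sqrt{\E\big[\|Z_n\|^2/\sigma\big]\,\E[\sigma]}\le2\sqrt{d\Delta}\,\E[\sigma].
\]
Since $H(\sigma)\le2\sigma+\|Z_n\|$, the second bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:em}]
Let $f\in\T_k$ have ports $u$ and $v$. Then $M_f\le C_k^{LP}\le\sigma$. Take
\[
x=y=\gamma\sigma=\gamma C_k^{LP}+H(\sigma).
\]
We have $X_f+L_0(x)+L_u(x)\le H(\sigma)$ and $L_v(y)\le H(\sigma)$, while $W_f\le\gamma C_k^{LP}$. So Lemma~\ref{lem:barrier} applies, and in every realization
\begin{equation}\label{eq:allf}
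\max_{f\in\T_k}C_f\le\gamma C_k^{LP}+2H(\sigma).
\end{equation}
Lemma~\ref{lem:mart} and $\gamma=5\Gamma$ give $\E[\sigma]\le C_k^{LP}+\frac25\E[\sigma]$. Hence $\E[\sigma]\le\frac53C_k^{LP}$ and $\E[H(\sigma)]\le\frac{10}{3}\Gamma C_k^{LP}$. The expectation of the right side of \eqref{eq:allf} is therefore at most $(5+\frac{20}{3})\Gamma C_k^{LP}$. Lemma~\ref{lem:lp} completes the proof.
\end{proof}

When $\Delta=0$, a direct calculation of the kind used in \cite{kim,gandhi08} gives a smaller constant. We record it for comparison with the deterministic bounds in \cite{mao,llm}.

\begin{proposition}\label{prop:det}
For deterministic sizes and arbitrary release times, ICS with the fixed rule and $\gamma=3$ completes every co-flow $k$ by time $9\,C_k^{LP}$.
\end{proposition}
\begin{proof}
Let $f\in\T_k$ have ports $u$ and $v$. Let $A_u$ consist of $f$ and all $g\in\F_u$ with $g\prec f$, and define $A_v$ likewise. Put $a=\mu(A_u)$ and $b=\mu(A_v)$. Multiply \eqref{eq:overtake} by $\mu_g$ and sum over $g\in A_u$. Do the same for $A_v$, and add the results. Each pair in $A_u\times A_v$ contributes at most once on the right, so \eqref{eq:quad} gives
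\[
\tfrac32(a^2+b^2)\le W_f(a+b)+ab .
\]
Since $\frac32(a^2+b^2)-ab\ge\frac12(a+b)^2$, we obtain $a+b\le2W_f$. By \eqref{eq:start}, $C_f\le W_f+a+b\le9M_f\le 9\,C_k^{LP}$.
\end{proof}

\section{Lower Bounds for the Expected Maximum}
\label{sec:lower}

This section shows that the factor $\Gamma$ cannot be avoided with our relaxation. It then shows that Theorem~\ref{thm:me} has no analogue for $J_{\EM}$ by any polynomial-time method, unless $\mathrm{NP}=\mathrm{RP}$.

\subsection{Gap between the two objectives}

\begin{proposition}\label{prop:gap}
For all $m\ge1$ and $\Delta\ge0$, there is an instance with $d=2m$ and $\OPT_{\EM}\ge\frac{\Gamma}{5}\OPT_{\ME}$.
\end{proposition}
\begin{proof}
Take one co-flow of weight $1$, consisting of $m$ flows on disjoint ports, all released at time $0$. Let $z=\min\{m,\sqrt{m\Delta}\}$. Each size is $1-z/m+z\xi$, where $\xi$ is an independent Bernoulli variable with mean $1/m$. The sizes have mean $1$ and variance at most $z^2/m\le\Delta$. Thus $\OPT_{\ME}=1$, while
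\[
\OPT_{\EM}=\E\big[\max_fX_f\big]\ge\max\{1,(1-1/e)z\}\ge(1+2z)/5\ge\Gamma/5 .\qedhere
\]
\end{proof}

The same gap applies to every relaxation whose value is at most $\OPT_{\ME}$.

\subsection{Hardness result}

\begin{theorem}\label{thm:hard}
Fix $\epsilon\in(0,1)$. It is NP-hard to approximate $\OPT_{\EM}$ within the factor $2^{(\log m)^{1-\epsilon}}$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time policy, randomized or not, achieves this ratio for $J_{\EM}$. Both statements hold even if all release times are zero, every size takes two positive integer values, and $\Delta\le m^{-1/10}$.
\end{theorem}

We reduce from depth-three Minimum Monotone Satisfying Assignment. An instance has a set $V$ of variables and clauses $c=1,\dots,h$. Clause $c$ is a list of nonempty terms $A_{c,\ell}\subseteq V$. A set $Y\subseteq V$ is \emph{satisfying} if every clause has a term contained in $Y$. Let $\nu\ge1$ be the least size of a satisfying set, and let $K=\sum_{c,\ell}|A_{c,\ell}|$.

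\begin{proposition}[Dinur and Safra \cite{ds}]\label{prop:ds}
For every fixed $\eta\in(0,1)$, given an instance and an integer $s$, it is NP-hard to distinguish $\nu\le s$ from $\nu>2^{(\log K)^{1-\eta}}s$.
\end{proposition}

Since $\eta$ is arbitrary, this statement is unaffected by polynomial changes in $K$. By repeating terms, we may assume that every clause has exactly $q$ terms, indexed by $\ell\in\mathbb Z_q$, where $q$ is a multiple of $6$. We may also assume that every variable occurs. Then $K\ge\max\{|V|,hq,6\}$.

The idea is to represent a clause by a ring of ports, with one link per term. Some flow in the ring must start first, and if it is long, it blocks the preceding link. We arrange that the co-flows on a link are sensitive only to long flows on the next link. Other long flows are too short or too rare to matter to them. A policy must therefore choose a link of each ring to put at risk, and this amounts to choosing a term.

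\emph{Construction.} Let $\tau_0=1$ and, for $i\in\{1,2,3\}$, let
\[
\tau_i=K^{2i},\qquad p_i=K^{-6i},\qquad R_i=2K/p_i,\qquad R=R_3 .
\]
For each clause $c$ and each \emph{replica} $a\in\{1,\dots,R\}$, create a ring $(c,a)$ of $q$ new ports. The ports are indexed by $\mathbb Z_q$ and are alternately sources and sinks. Link $\ell$ joins ports $\ell$ and $\ell+1$. Its \emph{type} is the number $i(\ell)\in\{1,2,3\}$ congruent to $\ell$ modulo $3$.

For each $z\in A_{c,\ell}$, link $\ell$ of ring $(c,a)$ carries one flow with label $z$, released at time $0$. With $j=i(\ell-1)$, the size of this flow is $\tau_j$ with probability $p_j$, and $1$ otherwise. In the first case we call the flow \emph{long}.

For each $i$, partition the replicas into $R/R_i$ \emph{$i$-blocks} of $R_i$ replicas each. For a variable $z$ and an $i$-block $b$, co-flow $(z,i,b)$ consists of all flows with label $z$ on links of type $i$ in the replicas of $b$. Its weight is $R_i/(R\tau_i)$, and $D_{z,i,b}$ denotes the completion time of its last flow. Empty co-flows are omitted and have $D_{z,i,b}=0$. If $b_i(a)$ is the $i$-block that contains $a$, then
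\begin{equation}\label{eq:cost}
J_{\EM}=\frac1R\sum_{a=1}^R\ \sum_{z\in V}\ \sum_{i=1}^3\frac{\E[D_{z,i,b_i(a)}]}{\tau_i}.
\end{equation}

Each replica has $K$ flows and $m=Rhq/2\le K^{20}$, so the construction takes polynomial time. Every size has mean at least $1$ and variance at most $\max_jp_j\tau_j^2=K^{-2}\le m^{-1/10}$.

The next two lemmas show that $\nu/2\le\OPT_{\EM}\le15\nu$.

\begin{lemma}\label{lem:sound}
Fix any policy. For a replica $a$, let
\[
Y_a=\{z\in V: D_{z,i,b_i(a)}>\tau_i\text{ for some }i\}.
\]
If $a$ is uniformly random and independent of the execution, then $\E|Y_a|\le J_{\EM}$, and $Y_a$ is satisfying with probability at least $1/2$. In particular, $J_{\EM}\ge\nu/2$.
\end{lemma}
\begin{proof}
The bound on $\E|Y_a|$ follows from \eqref{eq:cost}.

Call the first flow started in a ring its \emph{leader}. The ring \emph{selects} $\ell$ if its leader lies on link $\ell+1$. Fix $c$ and $\ell$, let $i=i(\ell)$, and fix an $i$-block $b$. The \emph{class} $(c,\ell,b)$ is the random set of rings $(c,a)$ with $a\in b$ that select $\ell$. Every ring lies in exactly one class. A class is \emph{hit} if one of its rings has a long leader.

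Such a leader has size $\tau_i$, and it takes port $\ell+1$ before any flow on link $\ell$ of its ring has started. Hence, if the class is hit, then $D_{z,i,b}>\tau_i$ for all $z\in A_{c,\ell}$. In that case $A_{c,\ell}\subseteq Y_a$ for every $a\in b$. It follows that $Y_a$ is satisfying whenever all rings of replica $a$ lie in classes that are hit.

It remains to count the rings in classes that are not hit. Fix a class $(c,\ell,b)$, and let $g$ range over the flows on link $\ell+1$ of the rings $(c,a)$ with $a\in b$. Let $I_g$ indicate that $g$ is a leader and that no previously started leader of this class is long. By (NA), $I_g$ is independent of $X_g$. At most one long flow has $I_g=1$, so
\[
p_i\sum_g\E[I_g]\le1 .
\]
If the class is not hit, it has exactly $\sum_gI_g$ rings. Its expected contribution to the count is thus at most $1/p_i=R_i/(2K)$. There are $R/R_i$ blocks for each of the $hq\le K$ pairs $(c,\ell)$. So the expected number of rings in classes that are not hit is at most $R/2$. The expected number of replicas containing such a ring is then also at most $R/2$.
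\end{proof}

\begin{lemma}\label{lem:complete}
$\OPT_{\EM}\le15\nu$.
\end{lemma}
\begin{proof}
Let $Y$ be a satisfying set of size $\nu$. For each clause $c$, choose $\ell_c$ with $A_{c,\ell_c}\subseteq Y$. The policy treats the rings separately. In a ring of clause $c$, it lists the flows link by link in the order $\ell_c+1,\ell_c+2,\dots,\ell_c$, and starts them at times $0,1,2,\dots$. If a flow is still running after one time unit, the policy abandons the list in that ring. From then on, it starts flows there whenever their ports are free.

Some flow is running in a ring until the ring is finished. A ring whose sizes are all at most $\tau_j$ therefore finishes by time $K\tau_j$.

Fix a co-flow $(z,i,b)$, and consider the $KR_i$ flows in the replicas of $b$. For $j>i$, let $\mathcal E_j$ be the event that one of them has size $\tau_j$. Let $\mathcal E_i$ be the event that one of them has size $\tau_i$ and another flow in the same ring is long. By union bounds,
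\[
\Pr(\mathcal E_j)\le KR_ip_j=2K^{2-6(j-i)}\quad(j>i),
\qquad
\Pr(\mathcal E_i)\le KR_ip_i\cdot Kp_1=2K^{-3}.
\]
If $j\ge i$ is the largest index for which $\mathcal E_j$ occurs, then $D_{z,i,b}\le K\tau_j$. These events thus contribute at most
\begin{equation}\label{eq:bad}
\sum_{j\ge i}\Pr(\mathcal E_j)\,\frac{K\tau_j}{\tau_i}\le2K^{-2}+2K^{-1}+2K^{-5}\le\frac3K
\end{equation}
to $\E[D_{z,i,b}]/\tau_i$.

Suppose now that none of these events occurs. Let $f$ be a flow of the co-flow, lying on link $\ell$ of a ring of clause $c$. If this ring has no flow of size $\tau_i$, then $C_f\le K\tau_{i-1}=\tau_i/K$. Otherwise the ring has one flow $g$ of size $\tau_i$, and all its other flows have size $1$. The link $\ell'$ of $g$ satisfies $\ell'\equiv\ell+1\pmod3$. There are three cases.
\begin{itemize}
\item If $\ell'\ne\ell+1$, then $f$ and $g$ share no port. While the list is followed, some flow of the ring is in its first time unit. The same is true afterwards until $C_f$, because either $f$ or a flow of size $1$ sharing a port with $f$ is running. Hence $C_f\le K$.
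\item If $\ell'=\ell+1$ and $\ell\ne\ell_c$, then $f$ precedes $g$ in the list, and again $C_f\le K$.
\item If $\ell'=\ell+1$ and $\ell=\ell_c$, then $z\in Y$ and $C_f\le K+\tau_i$.
\end{itemize}
Since $K\le\tau_i/K$, we always have $C_f/\tau_i\le\mathbf 1[z\in Y]+1/K$. Together with \eqref{eq:bad}, this gives
\[
\E[D_{z,i,b}]/\tau_i\le\mathbf 1[z\in Y]+4/K .
\]
By \eqref{eq:cost}, $J_{\EM}\le3\nu+12|V|/K\le15\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\alpha=2^{(\log m)^{1-\epsilon}}$, and use Proposition~\ref{prop:ds} with $\eta=\epsilon/2$. Since $m\le K^{20}$, we have $60\alpha<2^{(\log K)^{1-\eta}}$ for all large $K$. By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, an $\alpha$-approximation of $\OPT_{\EM}$ determines $\nu$ within the factor $30\alpha$. This proves the first statement.

Suppose next that a polynomial-time policy has ratio $\alpha$. Sample the sizes, simulate the policy until time $\tau_3$, and compute $Y_a$ for a uniformly random replica $a$. By the two lemmas, $\E|Y_a|\le15\alpha\nu$, and $Y_a$ is satisfying with probability at least $1/2$. By Markov's inequality, with probability at least $1/4$ it is satisfying and has size at most $60\alpha\nu$.

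Accept if $Y_a$ is satisfying and $|Y_a|\le60\alpha s$. If $\nu\le s$, this test accepts with probability at least $1/4$. If $\nu>2^{(\log K)^{1-\eta}}s$, it never accepts. Hence $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\begin{rem}
The policy in Lemma~\ref{lem:complete} starts flows only at integer times, so the theorem also holds in the slotted model. The reduction loses only a constant factor. Polynomial inapproximability of the satisfying assignment problem would therefore give $m^{\Omega(1)}$ inapproximability here. See \cite{cmv} for conditional evidence of such hardness.
\end{rem}

\section{Conclusions}
\label{sec:con}

For independent sizes and general release times, stochastic non-preemptive co-flow scheduling as formulated in \cite{mao} has a randomized $7.16$-approximation that uses only the mean sizes. For the expected maximum, the same dispatching rule has ratio $O(\min\{m,1+\sqrt{m\Delta}\})$, and a polylogarithmic ratio is impossible in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. The best constant for the first objective remains open. So does the gap between $2^{(\log m)^{1-\epsilon}}$ and $\sqrt m$ for the second objective with bounded $\Delta$.

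\end{document}
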